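# ACTIVE SETS METHODS FOR SPATIAL PRICE EQUILIBRIUM: EXPONENTIAL RUNS WITH AFFINE TRANSPORTATION COSTS, AND A POLYNOMIAL RULE WITH CONSTANT ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of main iterations of active sets methods for single commodity spatial price equilibrium. If all violated constraints are released together, and each subproblem is treated exactly or by the usual ratio test procedure, this number can be exponential from a suitable starting point, even when all functions are affine. If transportation costs are constant, there is a rule, releasing one constraint at a time, that reaches an exact equilibrium from any feasible point in a number of iterations polynomial in the size of the network alone. The supply and demand functions need only be continuous and strictly monotone, provided that scalar market clearing equations are solved exactly.

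## RÉSUMÉ

Nous étudions le nombre d'itérations des méthodes de contraintes actives pour l'équilibre spatial. Si toutes les contraintes violées sont relâchées ensemble, ce nombre peut être exponentiel, même avec des fonctions affines et des sous-problèmes résolus exactement. Si les coûts de transport sont constants, une règle qui relâche une seule contrainte à la fois donne une borne polynomiale, indépendante des fonctions d'offre et de demande, supposées continues et strictement monotones.

## 1. INTRODUCTION

Consider a commodity produced at $m$ origins and consumed at $n$ destinations. Let $t_{ij}$ be the shipment on route $(i,j)$, and put $d_i=\sum_j t_{ij}$ and $b_j=\sum_i t_{ij}$. The price is $S_i(d_i)$ at origin $i$ and $I_j(b_j)$ at destination $j$, and the unit transportation cost is $c_{ij}(t_{ij})$. The shipments are in equilibrium when, for every route,

$$t_{ij}\ge 0,\qquad \lambda_{ij}:=S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\ge 0,\qquad t_{ij}\lambda_{ij}=0. \tag{1.1}$$

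If $S_i$, $-I_j$ and $c_{ij}$ are continuous and nondecreasing, then $\lambda$ is the gradient of a convex function $g$, and (1.1) characterizes the solutions of

$$\min_{t\ge 0}\ g(t) \tag{1.2}$$

(see Samuelson, 1952, and Takayama and Judge, 1971).

An active sets method holds some variables at zero, minimizes $g$ over the others, and then releases constraints with $\lambda_{ij}<0$ (see Luenberger, 1984). Ferland, Zubieta and Spiess (1986) release all such constraints together, and find this method to be among the fastest in their tests. They give no bound on the number of main iterations. That number is the subject of this paper.

Other approaches come with strong guarantees. Végh (2016) solves separable convex quadratic flow problems in strongly polynomial time by scaling, and treats more general costs given suitable oracles. Cui, Li and Miao (2026) extend the quadratic result beyond networks. For linear network problems, Tarjan (1991) obtained a quasi-polynomial rule for the primal simplex method, and Orlin (1997) a strongly polynomial one.

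For nonlinear active sets methods, the worst case results are mostly negative. De Loera, Haddock and Rademacher (2020) and Disser and Mosis (2026) give exponential examples for classical single release rules in convex quadratic minimization. Bach et al. (2026) give one for all such rules in convex maximization. On the positive side, Fujishige, Kitahara and Végh (2023) bound the iterations for nonnegative least squares by a polynomial in the dimension and in condition measures of the matrix. Their bound is strongly polynomial for unweighted networks, but for (1.2) such measures depend on the slopes of the functions.

In this paper we prove two results.

i) *Releasing all violated constraints can be exponential* (Theorem 3.3). There are instances with affine functions and $m=n=5k-1$ that require $2^{k+1}-2$ main iterations from a suitable starting point. This holds whether each subproblem is solved exactly or treated by the usual ratio test procedure. The Gauss-Seidel inner procedure of Ferland, Zubieta and Spiess is not covered.

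ii) *With constant transportation costs, releasing one well chosen constraint is polynomial* (Theorem 4.7). On a network with $N$ nodes and $M$ arcs, $O(M^2N^5\log N)$ releases suffice from any feasible point. This holds for all continuous, strictly monotone supply and demand functions, with scalar equations solved exactly. No slope, Lipschitz constant or tolerance enters the bound, and the rule reads only the costs and the current prices and flows.

Several ideas are borrowed. The counter in i) keeps a profitable path from being completed, as do the lower bounds of Friedmann (2009) and Fearnley (2010) for strategy and policy iteration. The rule in ii) uses the rooted trees and labels of Orlin (1997), the approximate optimality of Goldberg and Tarjan (1990), the fixing of arcs of Tardos (1985), and a rising threshold as in Gallo, Grigoriadis and Tarjan (1989). Its tree procedure extends the minimum violator algorithm of Thompson (1962). Forest methods for convex node costs go back at least to Qi (1985). The new difficulty is that supplies move at every iteration, so that one release may send many arcs to their bounds. Proposition 4.1 and Lemma 4.4 deal with this.

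Section 2 describes the inner procedure. Sections 3 and 4, which are independent of each other, prove the two results. Section 5 states what remains open.

## 2. STABLE POINTS

We work on a directed network with $N\ge2$ nodes and $M$ arcs. Parallel arcs are allowed, but loops are not. Arc $a$ carries a flow $0\le t_a\le u_a$, where $0<u_a\le\infty$, at unit cost $c_a(t_a)$. Denote by $y_v(t)$ the net outflow of node $v$, and by $p_v=P_v(y_v(t))$ its price. We assume throughout:

**H1.** Each $P_v$ is a continuous, strictly increasing map of an open interval onto $\mathbb R$.

A continuous, strictly increasing function given on a compact range can be extended so as to satisfy H1. A flow is *feasible* if it respects the bounds and all prices are defined. The objective is

$$g(t)=\sum_a\int^{t_a}c_a+\sum_v\int^{y_v(t)}P_v .$$

Problem (1.2) is the case $P_i(y)=S_i(y)$, $P_j(y)=I_j(-y)$, $u=\infty$. Section 3 uses the first of the following hypotheses, and Section 4 the second.

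**H2.** All $P_v$ and $c_a$ are affine with positive slopes.

**H3.** All $c_a$ are constant, and no directed cycle of uncapacitated arcs has negative cost.

The condition on cycles is void for (1.2).

Each arc gives two opposite *edges*, with costs $c_a$ and $-c_a$. An edge is *residual* if the bounds allow more flow in its direction. An arc is *free* if both its edges are residual; otherwise exactly one is. For an edge $f=(i,j)$ and a vector $\pi$ on the nodes, put

$$c^\pi(f)=c(f)+\pi_i-\pi_j .$$

A residual edge with $c^p(f)<0$ is *violated*. A feasible flow is an equilibrium, that is, minimizes $g$, if and only if no edge is violated.

A feasible flow is *stable* if $c^p=0$ on its free arcs. Under H3 we also require that the free arcs form a forest. The trees of this forest, isolated nodes included, are called *blocks*.

**STABILIZATION ALGORITHM**

Step 0. Let $t$ be feasible.

Step 1. (Under H3 only.) While the free arcs contain a cycle, send flow around it until an arc reaches a bound. Use a direction of nonpositive cost in which this happens.

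Step 2. Let $z$ minimize $g$ over the free arcs, with their bounds ignored and the other flows fixed. If $z=t$, stop. Otherwise move along the segment from $t$ to $z$ as far as the bounds allow, and repeat Step 2. □

Each move either reaches $z$ or removes a free arc, so the result is stable. Under H3 there are at most $N$ moves in Step 2, and $z$ is found one tree at a time, as follows. Choose $\rho$ with $c^\rho=0$ on a tree $K$, and call $h_v=p_v-\rho_v$ the *height* of $v$. Then $c^p(i,j)=h_i-h_j$ on $K$. At $z$, all nodes of $K$ have the common height $h$ that solves

$$\sum_{v\in K}P_v^{-1}(\rho_v+h)=\sum_{v\in K}y_v(t). \tag{2.1}$$

To *release* a violated edge at a stable point is to run the Stabilization Algorithm with its arc counted as free for the first move.

**Lemma 2.1.** Assume H1 and H3, and release a violated edge $f=(i,j)$.

i) The value of $g$ decreases strictly.

ii) Suppose that $i$ and $j$ lie in different blocks, and measure heights on the tree formed by these blocks and $f$. Then the new heights of all its nodes lie strictly between the old values $h_i<h_j$. No other price, and no flow outside this tree, changes.

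**Proof.** If $f$ closes a cycle of free arcs, the cycle has negative cost, and the first move sends a positive amount around it.

Otherwise the solution of (2.1) lies strictly between $h_i$ and $h_j$. Hence $z-t$ is positive in the direction of $f$. The first move has positive length, decreases $g$, and brings all heights of the two blocks into the open interval. In later moves, the solution of (2.1) lies between the least and the greatest current height of its tree, so the heights stay in that interval. No move increases $g$. □

There are finitely many stable points. Under H1 and H3 an equilibrium therefore exists, and any sequence of releases leads to one. The equilibrium prices $p^*$ are unique, since the node terms of $g$ are strictly convex.

## 3. RELEASING ALL VIOLATED CONSTRAINTS

In this section we consider problem (1.2) under H2.

**FULL RELEASE ALGORITHM**

Step 0. Let $t$ be stable.

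Step 1. If $\lambda\ge0$, stop. Otherwise let $U$ be the set of routes with $t_{ij}>0$ or $\lambda_{ij}<0$.

Step 2. Replace $t$ by one of the following, and return to Step 1:

a) the minimizer of $g$ over the nonnegative flows that vanish outside $U$;

b) the result of the Stabilization Algorithm, started at any nonnegative flow whose support is exactly $U$. □

We first describe networks whose prices can be read off node by node. We then build a binary counter with them.

### 3.1 Hierarchical networks

A *hierarchical network* has ordered nodes $1,\dots,N$. Node $v$ has a *target*

$$\tau_v(p)=\alpha_v+\sum_{w<v}\beta_{vw}p_w,\qquad \beta_{vw}\ge0,\qquad \beta_v:=\sum_{w<v}\beta_{vw}\le1 .$$

There is also a set of arcs, called *gates*, with constant costs $\gamma_{ij}$. The gates form a forest. For $\eta>0$ and a set $J$ of gates, consider the following linear system in the prices and the flows on $J$:

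$$\begin{aligned} p_j-p_i&=\gamma_{ij} &&(i,j)\in J,\\ \text{net outflow of } v \text{ on } J&=\eta^v\big(p_v-\tau_v(p)\big)+\sum_{w>v}\eta^w\beta_{wv}(p_v-p_w) &&1\le v\le N. \end{aligned} \tag{3.1}$$

A gate outside $J$ is *violated* if $p_j>p_i+\gamma_{ij}$, and *slack* if $p_j<p_i+\gamma_{ij}$.

**Lemma 3.1.** For small $\eta$, system (3.1) is nonsingular, and its prices converge as $\eta\to0$.

i) In the limit, the first node of each tree of $J$ is at its target. In particular, so is every isolated node.

ii) Deleting a gate $f\in J$ splits its tree in two. Let $K$ be the part without the first node of the tree, and let $v$ be the first node of $K$. The flow on $f$ is positive for small $\eta$ if, in the limit, either $f$ leaves $K$ and $p_v>\tau_v$, or $f$ enters $K$ and $p_v<\tau_v$.

**Proof.** Sum the balance equations over a set whose first node is $v$, and divide by $\eta^v$. The right side becomes $p_v-\tau_v(p)$, plus an affine function of $p$ with coefficients $O(\eta)$.

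For a whole tree the left side is zero. At $\eta=0$, these equations and the first line of (3.1) determine the prices uniquely, in the order of the nodes. The flows on a forest are then determined too. This gives nonsingularity and i). For the set $K$, the left side is $\pm\eta^{-v}$ times the flow on $f$, which gives ii). □

### 3.2 A binary counter

Let $k\ge2$, and put

$$L_j=10^jk,\qquad H=100L_k,\qquad \theta_j=j-\tfrac32 .$$

We use the same symbol for a node and its price. The $5k-1$ nodes, in order, are

$$o,\ e_k,\ q_k,\ e_{k-1},\ \dots,\ q_1,\ e_0,\quad\text{followed by}\quad s_j,\ r_j,\ x_j\ \ (2\le j\le k).$$

Their targets are

$$\tau(o)=0,\qquad \tau(e_k)=H,\qquad \tau(q_j)=e_j,\qquad \tau(e_{j-1})=q_j,$$

$$\tau(s_j)=\tfrac34q_j-2L_j,\qquad \tau(r_j)=\tfrac34(e_0+\theta_j)-2L_j,\qquad \tau(x_j)=\tfrac12(q_j+e_0+\theta_j).$$

Level $j$ has a gate $R_j=(e_{j-1},e_j)$ of cost 1, and a path $X_j$ of gates from $o$ to $q_j$. The path $X_1$ is a single gate of cost $-L_1$. For $j\ge2$, $X_j$ is

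$$o\to r_j\to s_j\to x_j\to q_j ,$$

where the first gate costs $-L_j$ and the other three cost 0. Call the first and third gates *odd*, and the second and fourth *even*. The single gate of $X_1$ is odd.

The price $e_0$ will act as a clock. As it oscillates, the odd and the even gates of a path are violated in turn, so the path is never released as a whole. The alternation breaks down at level $j$ exactly when all lower levels are complete.

For $C\subseteq\{1,\dots,k\}$, let $l$ be the least level not in $C$, if there is one. Define two sets of gates.

- $A(C)$ consists of $X_j$ and $R_j$ for $j\in C$, together with the even gates of $X_l$ if $l$ exists.
- $B(C)$, defined when $l$ exists, consists of $X_j$ and $R_j$ for $j\in C$ with $j>l$, together with $X_l$.

Put $C^+=\{j\in C:j>l\}\cup\{l\}$. This is the successor of $C$ in binary counting.

**Proposition 3.2.** For small $\eta$ the following hold.

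i) For $J=A(C)$, all flows are positive. The violated gates are the odd gates of the levels outside $C$. All other gates outside $J$ are slack.

ii) For $J=B(C)$, all flows are positive. The violated gates are $R_l$ and the even gates of the levels $j>l$ outside $C$. All other gates outside $J$ are slack.

iii) Let $(J,J')$ be $(A(C),B(C))$ or $(B(C),A(C^+))$, and let $U$ consist of $J$ and its violated gates. Then $J'\subseteq U$, and no gate of $U$ is violated at $J'$. For every set $J''$ with $J'\subseteq J''\subseteq U$, the solution of (3.1) for $J''$ is positive on $J'$.

**Proof.** We compute limit prices with Lemma 3.1 and use the following observation.

(∗) Suppose that $X_j\subseteq J$ and $e_j\ge H-k$. Then $q_j=-L_j$ is below its target, and $q_j$ is the first node beyond each gate of $X_j$. So the flows on $X_j$ are positive. If moreover $R_j\in J$, then $e_{j-1}=e_j-1$ is above its target $q_j$, so the flow on $R_j$ is positive.

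i) We have $e_{j-1}=e_j-1$ for $j\in C$, and $e_{j-1}=q_j=e_j$ for $j\notin C$. All $e_j$ thus lie in $[H-k,H]$, and (∗) applies to the levels in $C$. The gates $R_j$ with $j\notin C$ are slack, and $X_1$ is violated if $1\notin C$.

Let $j\notin C$ with $j\ge2$, and put $D=e_0+\theta_j-q_j$. Then

$$\tau(r_j)-\tau(s_j)=\tfrac34D,\qquad \tau(x_j)-q_j=\tfrac12D .$$

The difference $q_j-e_0$ counts the levels of $C$ below $j$. Hence $D\ge\frac12$ if $j>l$, and $D=-\frac12$ if $j=l$.

If $j>l$, the even gates of $X_j$ are therefore slack. If $j=l$, they belong to $J$ and hold $r_j=s_j$ and $x_j=q_j$ above their targets, so their flows are positive. In both cases $r_j\ge s_j>-L_j$ and $x_j\ge q_j>s_j$, so the odd gates are violated.

ii) The prices $e_k,\dots,e_l$ are as in i), so (∗) gives positivity. We have $q_l=-L_l$, and $e_j=q_j=-L_l$ for the lower indices. Thus $R_l$ is violated and the other gates $R_j$ outside $J$ are slack. If $l>1$, then $X_1$ is slack.

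For $j>l$ outside $C$, the nodes $r_j,s_j,x_j$ are at their targets, and

$$r_j<-2L_j,\qquad 0<x_j<\tfrac12q_j<s_j .$$

So the odd gates of $X_j$ are slack and the even ones are violated.

For $2\le j<l$, these three nodes are again at their targets, and

$$r_j<-2L_j,\qquad r_j-s_j=\tfrac34\theta_j>0,\qquad s_j-x_j=\tfrac14L_l-2L_j-\tfrac12\theta_j>0,\qquad x_j-q_j=\tfrac12\theta_j>0 .$$

So all four gates are slack.

iii) Consider the first pair. The set $U$ contains the odd and the even gates of $X_l$, hence all of $B(C)$. It contains neither $R_l$ nor an even gate of a level $j>l$ outside $C$. So none of its gates is violated at $B(C)$. For every $J''$, the prices $e_k,\dots,e_l$ are those of ii), and (∗) applies.

Consider the second pair. If $l\ge2$, the least level outside $C^+$ is 1, which has no even gates. If $l=1$, that level, when it exists, lies above $l$ and outside $C$, so its even gates are in $U$. Thus $A(C^+)\subseteq U$ in both cases. The remaining gates of $U$ are even gates of other levels outside $C^+$, and they are slack at $A(C^+)$. Adding some of them moves only the nodes $r_j$ and $x_j$ of those levels, so the signs found in i) are unchanged. □

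**Theorem 3.3.** For every $k\ge2$ there is an instance of (1.1) with $m=n=5k-1$ that satisfies H2 and has rational coefficients of size polynomial in $k$, with the following property. From a suitable stable point, the Full Release Algorithm executes Step 2 exactly $2^{k+1}-2$ times, with either variant a) or b).

**Proof.** Fix $\eta$ as in Proposition 3.2. Create an origin $v$ and a destination $v'$ for each node $v$. Let $\zeta>0$ be small, and let $Q$ and $Z$ be large. The routes have the following costs.

- Route $(v,v')$ has cost $\zeta(t-Q)$.
- For each gate $(i,j)$, route $(i,j')$ has cost $\gamma_{ij}+\zeta t$.
- For each $\beta_{vw}>0$, one of the routes $(v,w')$ and $(w,v')$ that is not used by a gate has cost $(t-Q)/(\eta^v\beta_{vw})$.
- Every other route has cost $Z+t$.

Call the routes of the first and third kinds *permanent*. Let $d^0$ and $b^0$ be the supplies and demands when the permanent routes carry $Q$ and all others carry 0. Define

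$$S_v(d)=\frac{d-d_v^0+\eta^v\alpha_v}{\eta^v(1-\beta_v)+\zeta},\qquad I_v(b)=-\frac{b-b_v^0}{\zeta}.$$

Consider the minimizer of $g$ over the permanent routes and a set $J$ of gates, with signs ignored. Its prices, and the deviations of its flows from the reference flow above, solve a linear system that does not involve $Q$ or $Z$. After clearing denominators, the coefficients are continuous at $\zeta=0$.

At $\zeta=0$ the prices at $v$ and $v'$ agree. Subtracting the balance equation of $v'$ from that of $v$ gives (3.1), and the balance at $v'$ determines the flow on $(v,v')$. The system at $\zeta=0$ is thus nonsingular, and the strict inequalities of Proposition 3.2 persist for small $\zeta$. Now take $Q$ so large that the permanent routes are positive in all these finitely many minimizers. Take $Z$ so large that the routes of the fourth kind are never violated at them.

Start at the stable point given by $A(\emptyset)$. By Proposition 3.2 iii), the point given by $J'$ satisfies the optimality conditions of variant a). In variant b), the permanent routes and the gates of $J'$ are positive at the start and in every point $z$ computed, so they never reach zero. The procedure then ends at a feasible point that is supported in $U$ and is at least as good as the point given by $J'$. By strict convexity it is that point.

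The run is therefore

$$A(\emptyset),\ B(\emptyset),\ A(\{1\}),\ B(\{1\}),\ A(\{2\}),\ \dots,\ A(\{1,\dots,k\}),$$

which has $2(2^k-1)$ steps and ends at the equilibrium.

By Cramer's rule, each sign condition on $\eta$, and then on $\zeta$, concerns polynomials whose degrees and coefficient sizes are polynomial in $k$. So $\eta^{-1}$, $\zeta^{-1}$, $Q$ and $Z$ can be taken of polynomial size. □

All intercepts can be made positive by adding a constant to every $S_i$, a constant to every $c_{ij}$, and their sum to every $I_j$.

## 4. RELEASING ONE CONSTRAINT AT A TIME

Throughout this section H1 and H3 hold, and the flow changes only by releases. To *solve* a set of arcs containing the free arcs is to release edges of this set until none of them is violated.

### 4.1 Trees

Let $T$ be a tree that contains every free arc incident to its nodes. Fix a root. An edge of $T$ is an *up edge* if it points toward the root, and a *down edge* otherwise. Measure heights on $T$. A residual edge $(i,j)$ of $T$ is then violated exactly when $h_i<h_j$, and every release in $T$ joins two blocks.

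**TREE ALGORITHM**

Step 1. While some down edge is violated, release a violated down edge whose head is highest.

Step 2. If no up edge is violated, stop. Otherwise release a violated up edge whose tail is lowest, and return to Step 1. □

**Proposition 4.1.** From any stable point, the Tree Algorithm solves $T$ with fewer than $N^2$ releases.

**Proof.** i) *A down edge is released at most once in each execution of Step 1.*

Let $f$ be released, with head block $K$ of height $\nu$. We claim that for the rest of this execution every violated down edge has its head at height at most $\nu$. Indeed, by Lemma 2.1, releasing such an edge touches no node above $\nu$, and leaves the touched nodes below $\nu$. A residual down edge with head above $\nu$ is not violated, so its tail is above $\nu$ too. Neither end is touched, and the claim follows by induction.

The nodes of $K$ thus stay strictly below $\nu$, and their net outflows stay strictly below their values before the release. Consider an arc joining $K$ to a child. Before the release, either its downward flow is at its minimum, or only its up edge is residual. In the second case it does not move during Step 1. By conservation at $K$, the flow along $f$ stays strictly above its old value. So $f$ is not released again.

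ii) *An up edge is released at most once in the whole run.*

Let $f$ be released, with tail block $K$ of height $\mu$. At this moment every violated edge has its tail at height at least $\mu$. This remains true for the rest of the run. A release of such an edge touches no node below $\mu$, and leaves the touched nodes strictly above $\mu$. A residual edge with tail below $\mu$ is not violated, so its head is below $\mu$ too, and neither end is touched. Hence the nodes of $K$ stay strictly above $\mu$, and every edge released later has its head above $\mu$.

Let $f'$ be a residual down edge leaving $K$ just before $f$ is released. Let $\Lambda$ be the set of nodes reachable from the head of $f'$ by residual edges of $T$. It is a union of blocks. Each node of $\Lambda$ is entered through the down edge from its parent, so any residual up edge with tail in $\Lambda$ belongs to a free arc. No down edge is violated at this moment. Therefore no edge with tail in $\Lambda$ is violated, and all heights in $\Lambda$ are at most $\mu$.

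As long as $\Lambda$ is untouched, no released edge can have its tail or its head in $\Lambda$. So $\Lambda$ is never touched, and $f'$ is never released.

The other arcs joining $K$ to its children have their upward flow at its minimum. By conservation at $K$, the flow along $f$ stays strictly above its old value. So $f$ is not released again.

There are thus at most $N-1$ releases in Step 2, and at most $N(N-1)$ in Step 1. □

**Corollary 4.2.** A connected set of arcs that has at most one cycle, and contains every free arc incident to its nodes, can be solved with at most $2N^3$ releases.

**Proof.** Suppose there is a cycle. Choose an arc $a$ of the cycle that is not free, and solve the tree obtained by deleting $a$. If the residual edge of $a$ is violated, release it and repeat with a new choice of $a$.

The value of $g$ after the tree is solved depends only on $a$ and on the bound at which $a$ is held. This value decreases strictly from one repetition to the next, so there are at most $2N$ repetitions. □

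### 4.2 Sweeps

The rule keeps the following records.

- Each arc is *live* or *retired*. A retired arc is at a bound, and has this same flow in every equilibrium.
- Each node $v$ has a *label* $\pi_v$, and may be *marked*. There is also a scale $\omega>0$.
- Each node has at most one *pointer*, which is an edge leaving it. A pointer need not be residual, and opposite edges are never both pointers. A node without a pointer is a *root*.

Denote by $T$ the set of arcs carrying a pointer. Each component of $T$ has at most one cycle. The *available* edges are both edges of each arc of $T$, and the residual edge of each live arc outside $T$. Two conditions are maintained.

(I1) $T$ contains all free arcs, only live arcs, and no violated edge. Every pointer has $c^\pi\le0$.

(I2) Every available edge has $c^\pi\ge-\omega$. If its tail is marked, it has $c^\pi\ge-\omega/2$.

Node $v$ is *low* if $p_v\le\pi_v-N\omega$. Denote by $Y$ the set of nodes from which an unmarked node can be reached along available edges. It includes the unmarked nodes themselves.

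A sweep starts with no marks, with (I1) and (I2) holding, and with

$$|c^\pi|\le6N\omega\quad\text{on all live arcs.} \tag{4.1}$$

**SWEEP ALGORITHM**

Step 0. Subtract a constant from all labels so that no node is low.

Step 1. (Cuts.) As long as possible, delete a pointer of one of the following kinds:

i) it is not residual, and its tail is low;

ii) its arc is not free, it has $c^\pi=0$, and its head is low.

Step 2. If some node is low, go to Step 3. Otherwise, if all nodes are marked, stop. Otherwise *raise* the labels in $Y$ by the least common amount that makes some node low, and go to Step 1.

Step 3. Choose a low root $r$. Let $\Sigma$ consist of $r$ and all nodes whose pointers lead to $r$ along edges with $c^\pi=0$.

i) (Insertion.) Suppose that some available edge $f$ with tail $i\in\Sigma$ has $c^\pi(f)\le-\omega/4$. Reverse the pointers on the path from $i$ to $r$, and make $f$ the pointer of $i$. Solve the component of $T$ that contains $f$, by Corollary 4.2.

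ii) (Lowering.) Otherwise mark the nodes of $\Sigma$ and lower their labels by $\delta$. Here $\delta$ is the least of $\omega/4$ and the values $|c^\pi|$ of the pointers entering $\Sigma$ from outside.

Go to Step 1. □

**Lemma 4.3.** In Step 3 a low root exists, and all nodes of $\Sigma$ are low. Every step preserves (I1) and (I2).

**Proof.** After Step 1, the pointer $(i,j)$ of a low node is residual, and by (I1) it is not violated. Hence

$$p_j-\pi_j\le p_i-\pi_i+c^\pi(i,j)\le p_i-\pi_i ,$$

so $j$ is low. Following pointers from a low node, we reach a low root or a cycle of residual pointers. A cycle of pointers is always closed by an insertion, so it has negative cost. If all its edges were residual, one would be violated. Thus we reach a low root.

After Step 1, a pointer with $c^\pi=0$ and a low head lies on a free arc. Its two ends then have the same value of $p-\pi$. So all nodes of $\Sigma$ are low.

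We now check the steps in turn.

A cut removes from $T$ an arc that is not free, and makes no new edge available.

In a raise, no available edge enters $Y$ from outside. So no available edge has its $c^\pi$ decreased, and no arc of $T$ crosses the boundary of $Y$.

In an insertion, the edges of $T$ with tail in $\Sigma$ have $c^\pi\ge0$, so $f$ lies outside $T$. The reversed pointers have $c^\pi=0$. The only newly available edge is the opposite of $f$, which has $c^\pi>0$. The releases change flows only within $T$.

In a lowering, the available edges with tail in $\Sigma$ keep $c^\pi>-\omega/2$, and no other edge has its $c^\pi$ decreased. No pointer leaves $\Sigma$, and those entering it keep $c^\pi\le0$. □

The prices of marked nodes may rise again as supplies move. The next lemma limits this effect by means of an auxiliary flow, which the rule never computes.

**Lemma 4.4.** At every stage of a sweep there is a vector $\tilde t$ that respects the arc bounds, equals $t$ outside $T$, and satisfies

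$$y_v(\tilde t)\le P_v^{-1}(\pi_v)\quad\text{for every marked node } v. \tag{4.2}$$

**Proof.** Initially take $\tilde t=t$. Raises and insertions require no change in $\tilde t$.

Before a cut or a lowering, let $L$ be the set of nodes reachable from low nodes by residual edges of $T$. Such an edge is not violated, and it has $c^\pi\le\omega$ by (I2) applied to its opposite. So $p-\pi$ increases by at most $\omega$ along it. Hence

$$p_v\le\pi_v-\omega\qquad(v\in L). \tag{4.3}$$

Redefine $\tilde t$ to equal $t$ on every arc with an end in $L$. For $v\in L$ we now have $y_v(\tilde t)=P_v^{-1}(p_v)$, and (4.3) gives (4.2).

On an arc of $T$ between $L$ and a node $v\notin L$, the edge leaving $L$ is not residual. So $t$ sends as much as possible toward $v$ on that arc. Thus $y_v(\tilde t)$ has not increased, and (4.2) is preserved outside $L$.

An arc that is cut has a low end, so $\tilde t=t$ on it. A lowering marks only low nodes and reduces their labels by less than $\omega$, so (4.2) holds afterward by (4.3). □

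We also need a standard comparison argument.

**Lemma 4.5.** Let $t',t''$ be vectors on the arcs and $\pi',\pi''$ vectors on the nodes. Call an edge *positive* if $t'-t''$ is positive in its direction. Suppose that $c^{\pi'}-c^{\pi''}\le\beta$ on all positive edges, where $\beta\ge0$. Then from every node $v$ one can reach, along positive edges, a node $w$ such that

$$y_w(t')\le y_w(t'')\qquad\text{and}\qquad \pi'_v-\pi''_v\le\pi'_w-\pi''_w+(N-1)\beta .$$

**Proof.** No positive edge leaves the set of nodes reachable from $v$. The sum of $y(t')-y(t'')$ over this set is therefore nonpositive, which gives $w$. Along each positive edge, $\pi'-\pi''$ falls by at most $\beta$. □

**Proposition 4.6.** A sweep ends after $O(MN^2+N^3)$ operations, of which $O(MN^2)$ are insertions. At its end, for every node $v$,

$$|p_v-\pi_v|\le N\omega\qquad\text{and}\qquad -2N\omega<p_v^*-\pi_v<N\omega. \tag{4.4}$$

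**Proof.** i) *Each label is lowered by at most $6N^2\omega$ in total.*

Let $\pi^0$ be the labels after Step 0, and let $\Theta$ be the sum of the amounts of all raises so far. Put $D_v=\pi^0_v+\Theta-\pi_v$. This quantity never decreases, and it is at least the total lowering of $v$. It is zero if $v$ is unmarked, since $v$ has then taken part in every raise.

For an available edge $(i,j)$ we have $c^\pi=c^{\pi^0}-D_i+D_j$. By (I2) and (4.1), $D_i\le D_j+(6N+1)\omega$. Hence

$$D_v\le(N-1)(6N+1)\omega\qquad\text{whenever } v\in Y. \tag{4.5}$$

Now suppose that $v\notin Y$. Let $t',p',\pi'$ be the flow, prices and labels just after the last raise that included $v$, or just after Step 0 if there was none. At that time (4.5) held for $v$, and $p'\ge\pi'-N\omega$ at all nodes.

Apply Lemma 4.5 to $(t',\pi')$ and the present $(\tilde t,\pi)$. A positive edge is live and residual for $\tilde t$, so it is available now. Its opposite is residual for $t'$, so it was available then. Thus $\beta=2\omega$ will do.

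The node $w$ is marked, because $v\notin Y$. By (4.2), $p'_w\le\pi_w$, and so $\pi'_w-\pi_w\le N\omega$. Therefore $\pi'_v-\pi_v\le3N\omega$. Since $v$ has not been raised in between, its total lowering is at most

$$(N-1)(6N+1)\omega+3N\omega\le6N^2\omega .$$

ii) *Each edge $f$ is inserted at most $1+24N^2$ times.*

An edge can cease to be a pointer in two ways. It can be reversed or cut when $c^\pi(f)=0$. Or it can be cut because it is not residual, and it is then unavailable until its opposite is inserted, at which time $c^\pi(f)>0$. So between two insertions of $f$ there is a last moment with $c^\pi(f)\ge0$.

From that moment to the next insertion, $f$ is available, since it can become available only when $c^\pi(f)>0$. Raises do not decrease $c^\pi$ on available edges. So the tail of $f$ is lowered by at least $\omega/4$ during this period, and i) gives the bound.

iii) *The other operations.*

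There are at most $24N^3$ lowerings with $\delta=\omega/4$. Any other lowering brings the value $c^\pi$ of a pointer to zero, and this value never decreases on a pointer. The number of these lowerings, and the number of cuts, are thus each at most $N$ plus the number of insertions. Every raise is followed by a cut, an insertion or a lowering.

iv) *Accuracy.*

At the end, all nodes are marked and $p>\pi-N\omega$. Let $t^*$ be an equilibrium flow. It agrees with $t$ on the retired arcs. We apply Lemma 4.5 three times with $\beta=\omega$.

- Take $(t,p)$ and $(\tilde t,\pi)$. A positive edge lies in $T$, so $c^\pi\ge-\omega$. Its opposite is residual and not violated, so $c^p\le0$. By (4.2), $p_w\le\pi_w$. Hence $p_v-\pi_v<N\omega$.
- Take $(t^*,p^*)$ and $(\tilde t,\pi)$. A positive edge is available and has $c^{p^*}\le0$. In the same way, $p_v^*-\pi_v<N\omega$.
- Take $(t,\pi)$ and $(t^*,p^*)$. A positive edge has $c^{p^*}\ge0$. Its opposite is available, so $c^\pi\le\omega$. Here $p_w\le p^*_w$, and so $\pi_w-p^*_w<N\omega$. Hence $\pi_v-p_v^*<2N\omega$.

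This proves (4.4). □

### 4.3 The complete rule

**SINGLE RELEASE ALGORITHM**

Step 0. Stabilize the given feasible flow. Declare all arcs live.

Step 1. Choose a spanning forest of the live arcs that contains the free arcs, and labels with $c^\pi=0$ on this forest. As pointers, take the free arcs, oriented toward one node in each block. Let $\varepsilon$ be the largest value of $|c^\pi|$ on a live arc, or 0 if there is none. If $\varepsilon>0$, set $\omega=\varepsilon$. If $\varepsilon=0$, let $\omega$ be a positive infinitesimal.

Step 2. Erase all marks and perform a sweep. If $\varepsilon=0$, stop.

Step 3. Retire every live arc with $|c^\pi|>3N\omega$. If at least one arc was retired, go to Step 1. Otherwise halve $\omega$ and go to Step 2. □

When $\omega$ is infinitesimal, labels are expressions $\alpha+\alpha'\omega$, and they are compared lexicographically. The length of a sweep is bounded independently of $\omega$. So this symbolic sweep coincides with the sweep for every sufficiently small real $\omega>0$.

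**Theorem 4.7.** Assume H1 and H3, and suppose that the scalar equations (2.1) are solved exactly. From any feasible flow, the Single Release Algorithm reaches an equilibrium after $O(M^2N^5\log N)$ releases. Each release frees one violated constraint, decreases $g$ strictly, and involves at most $N$ moves in Step 2 of the Stabilization Algorithm. The edges are chosen from the costs and the current prices and flows, with a number of arithmetic operations polynomial in $M$ and $N$.

**Proof.** After Step 1, conditions (I1), (I2) and (4.1) hold. At the end of a sweep all nodes are marked, so (I2) holds with $\omega/2$ in place of $\omega$. If Step 3 retires no arc, then (4.1) also holds with $\omega/2$. Every sweep therefore starts correctly.

An arc retired in Step 3 lies outside $T$, since $|c^\pi|\le\omega$ on $T$. It is thus at a bound, and by (I2) its residual edge $f$ has $c^\pi(f)>3N\omega$. By (4.4), $c^{p^*}(f)>0$. Hence the opposite of $f$ is residual in no equilibrium, and the arc is at this same bound in every equilibrium.

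Suppose that $\varepsilon>0$. Some live arc closes, with the forest of Step 1, a cycle of cost $\pm\varepsilon$ with at most $N$ arcs. The cost of a cycle does not depend on the labels. So if a sweep is followed by no retirement, then $\varepsilon\le3N^2\omega$. An arc is therefore retired after at most $2+\log_2(3N^2)$ sweeps.

Suppose that $\varepsilon=0$. By (I2) and (4.4), at the end of the sweep every residual live edge has $c^p\ge-(2N+1)\omega$. This holds for all sufficiently small $\omega$, so no live edge is violated. Then $t$ minimizes $g$ among the flows that agree with it on the retired arcs. These flows include the equilibria, so $t$ is an equilibrium.

There are $O(M\log N)$ sweeps in all. Each has $O(MN^2)$ insertions, and each insertion causes at most $2N^3$ releases. The remaining assertions follow from Lemma 2.1 and Proposition 4.6. □

For problem (1.2) with constant transportation costs, take $N=m+n$ and $M=mn$. A nondecreasing step function $c_{ij}$ is represented by parallel capacitated arcs, one for each step. The theorem then applies with the breakpoints treated as constraints and $M$ equal to the total number of steps.

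With affine $P_v$, zero costs and no capacities, the problem is nonnegative least squares for a node-arc incidence matrix with arbitrary positive row weights. The Stabilization Algorithm is then the inner loop of Lawson and Hanson (1974). Theorem 4.7 gives their method a rule with a polynomial number of iterations on this class, independently of the weights.

## 5. CONCLUDING REMARKS

Both theorems concern the worst case. The instances of Theorem 3.3 have slopes of very different sizes, and they do not contradict the good behavior observed in practice. No attempt was made to reduce the exponents in Theorem 4.7.

One case of the model is left open. We do not know whether a polynomial single release rule exists when transportation costs are strictly increasing. The free arcs may then contain cycles, Lemma 2.1 ii) no longer applies, and a release can disturb distant routes. This is the effect exploited in Section 3.
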